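\documentclass[10pt,a4paper]{article}

\usepackage{microtype}
\usepackage[square,numbers]{natbib}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newcommand{\E}{\mathbb{E}}
\setlist{itemsep=1pt,parsep=1pt,topsep=2pt}

\begin{document}

\title{Population Monotonic Rounding of the Shapley Value\\ in Convex Integer Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the division of indivisible objects in a coalitional game whose set of participants may grow.
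In convex games the Shapley value is \emph{population monotonic}: nobody loses when a new player joins.
We prove that every convex integer game with $n$ players has population monotonic \emph{integer} payoffs that differ from the Shapley value by less than $n^3$, for every player in every subgame, however many objects there are.
An error of $(n-1)/6$ is sometimes unavoidable.
For positive integer games, which describe jointly owned objects, we give a lottery over population monotonic integer payoffs whose expectation in every subgame is exactly the Shapley value.
Its error is always below $n^2$, and it is at most $7n^{3/2}$ with probability at least $1-2^{-n}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

We consider players who cooperate to obtain indivisible objects, such as time slots on a shared instrument or units of a currency.
The value of a coalition is the number of objects that it can obtain on its own.
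\citet{CKSS} proposed to divide the objects by the \emph{indivisible Shapley value}, which rounds the Shapley value of each player up or down.
They proved that in convex games with integer values the outcome lies in the core, so no group gains by leaving.

Their result concerns a fixed set of players.
In practice a group grows one member at a time, and its current members have to agree.
One therefore needs a division for every possible set of participants, chosen so that nobody loses when a newcomer is admitted.
This requirement is called \emph{population monotonicity}.
It implies the core condition in every subgame, and the Shapley value satisfies it in convex games~\cite{Sprumont}.
We ask whether it can be kept when the payoffs must be integers.

To see the difficulty, suppose that a laboratory $A$ can obtain one object together with each of four partners $B$, $C$, $D$ and $E$.
The Shapley value gives two objects to $A$ and half an object to each partner.
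After rounding, two partners get nothing, say $B$ and $C$.
If only $A$, $B$ and $C$ participate, then the Shapley value of $A$ is one, so $B$ or $C$ gets an object.
That partner has a reason to block the admission of $D$ and $E$.
Hence, every rule that rounds the Shapley value up or down fails.

Population monotonicity alone is easy to achieve: fix an order and pay each participant its marginal contribution to the earlier participants.
However, if two players jointly create a million objects, this gives all of them to one player.
The question is how close to the Shapley value we can stay.
There are exponentially many subgames, and their roundings constrain each other.

Our main result is that the cost is polynomial in the number of players $n$ and independent of the number of objects.
Every convex integer game has population monotonic integer payoffs with an error below $n^3$ in every subgame (Theorem~\ref{thm:main}).
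The bound is thus informative when objects are numerous compared to players.
Polynomial growth is necessary, as some games force an error of $(n-1)/6$ (Theorem~\ref{thm:lower}).
We do not determine the optimal exponent.
The construction also works for convex integer games given by a black box.
It then runs in pseudo-polynomial time, is always population monotonic, and meets the error bound with high probability (Theorem~\ref{thm:large}).

The idea is to set aside a reserve of fewer than $n^3$ objects in each subgame.
What remains is a convex game that falls apart into independent components, and we round its Shapley value in each component separately.
A newcomer can disturb the rounding only in its own component.
We divide the reserve so that every other member of that component then gains an object, which covers any loss from rounding.

\citet{CKSS} also suggested studying randomized methods that are fair in expectation.
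We give such a method for their model of jointly owned objects, that is, for positive integer games.
Every outcome is population monotonic, and the expected payoffs equal the Shapley value in all subgames.
The error is always below $n^2$, and it is at most $7n^{3/2}$ with probability at least $1-2^{-n}$ (Theorem~\ref{thm:lottery}).

\medskip\noindent\textbf{Related Work}
Population monotonic allocation schemes were introduced by \citet{Sprumont}, who showed that marginal contributions and the Shapley value yield such schemes in convex games.
In cost sharing they are called cross-monotonic, and they underlie the group strategyproof mechanisms of \citet{Moulin} and \citet{MS}.
These works allow real payoffs.
Integer vectors close to a fair point of the core of a \emph{single} convex game are studied by \citet{CKSS} for the Shapley value and by \citet{FM} for the egalitarian solution.

We are not aware of earlier work on rounding the Shapley value monotonically in all subgames.
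Some bound that depends only on $n$ follows from the proximity theorem for integer programs of \citet{CGST}.
That bound involves the subdeterminants of a matrix with $n2^{n-1}$ columns, and Hadamard's inequality makes it doubly exponential.
In positive games one can instead give each object to a fixed owner, but this may force an exponential error (Proposition~\ref{prop:fixed}).

Conflicts between monotonicity and rounding are classical in apportionment~\cite{BY}, where lotteries have been used to combine house monotonicity with fairness in expectation~\cite{GPP}.
Population monotonicity means something else there, as it concerns changes in the populations of states.
For indivisible goods with additive utilities, \citet{KMSS} show that envy-freeness up to a fixed number of goods, Pareto optimality and population monotonicity are incompatible.
In their model a newcomer competes for a fixed supply, whereas in ours it adds to the supply.

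Our main tool is the Dilworth truncation of a supermodular function.
Its supermodularity, the uncrossing proof of that fact, and algorithms for evaluating it are classical~\cite{FT,Schrijver}.
The parametric family that we use is the one behind the principal lattice of partitions of \citet{Narayanan}.
We use the differences between consecutive truncations as the reserve.

\section{Preliminaries}\label{sec:prelim}

Let $N=\{1,\dots,n\}$ with $n\ge2$.
We write $S+j$ for $S\cup\{j\}$ and $S-j$ for $S\setminus\{j\}$.
A \emph{game} $(N,v)$ is given by a function $v:2^N\to\mathbb{R}$ with $v(\emptyset)=0$.
It is an \emph{integer game} if all its values are integers; we allow them to be negative.
The \emph{subgame} $(S,v)$ is the restriction of $v$ to the subsets of $S$.

A game is \emph{convex} if $v$ is supermodular, that is,
\[ v(S)+v(T)\le v(S\cup T)+v(S\cap T)\quad\text{for all }S,T\subseteq N. \]
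Equivalently, the marginal contribution $v(S+j)-v(S)$ is nondecreasing in $S\subseteq N-j$.
Convex games are superadditive: $v(S)+v(T)\le v(S\cup T)$ for disjoint $S$ and $T$.
A game is \emph{positive} if $v(S)=\sum_{\emptyset\ne T\subseteq S}\Delta_v(T)$ for some non-negative numbers $\Delta_v(T)$, called \emph{dividends}.
Positive games are convex and nondecreasing.

For an order $\pi$ of $N$ and a player $i\in S$, let $S_i^\pi$ be the set of members of $S$ that precede $i$.
A probability distribution $\mu$ over orders of $N$ defines the \emph{random-order value}~\cite{Weber}
\[ RV^\mu_i(S,v)=\E_{\pi\sim\mu}\bigl[v(S_i^\pi+i)-v(S_i^\pi)\bigr]. \]
It is linear in $v$.
The uniform distribution gives the \emph{Shapley value} $SV_i(S,v)$~\cite{Shapley}.
In a positive game, the Shapley value splits every dividend equally among the members of its coalition.

A \emph{scheme} $x$ specifies a payoff vector $x(S)\in\mathbb{R}^S$ for every non-empty $S\subseteq N$.
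It is a \emph{population monotonic allocation scheme} (PMAS) of $v$ if it has the following two properties.
\begin{description}
\item[Efficiency:] $\sum_{i\in S}x_i(S)=v(S)$ for every non-empty $S\subseteq N$.
\item[Population Monotonicity:] $x_i(S)\le x_i(S+j)$ for all $i\in S$ and $j\in N\setminus S$.
\end{description}
Together they give $\sum_{i\in T}x_i(S)\ge v(T)$ for all $T\subseteq S$, so $x(S)$ lies in the \emph{core} of $(S,v)$.
In a convex game, $S\mapsto RV^\mu(S,v)$ is a PMAS for every $\mu$, because the set $S_i^\pi$ grows with $S$~\cite{Sprumont}.

\section{Indivisible Allocation Schemes}\label{sec:model}

We call a scheme \emph{integer} if all its payoffs are integers.
The \emph{error} of a scheme $x$ is
\[ \max_{i\in S\subseteq N}\,|x_i(S)-SV_i(S,v)|. \]
The indivisible Shapley value, applied to each subgame, satisfies the following property~\cite{CKSS}.
\begin{description}
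\item[Quota:] $\lfloor SV_i(S,v)\rfloor\le x_i(S)\le\lceil SV_i(S,v)\rceil$ for all $i\in S\subseteq N$.
\end{description}
An integer PMAS may have to miss the quota by a wide margin.

\begin{example}\label{ex:star}
\emph{(Star game)}
Player $1$ creates one object with each of the other players.
Thus, $v(S)=|S|-1$ if $1\in S$, and $v(S)=0$ otherwise.
This is a positive integer game, and $SV_1(S,v)=(|S|-1)/2$.
A partner who gets nothing in the grand coalition must also get nothing in every smaller one.
If there are many such partners, then player $1$ gets too much when only they participate.
If there are few, then player $1$ gets too little in the grand coalition.
\hfill$\lrcorner$
\end{example}

\begin{theorem}\label{thm:lower}
Every integer PMAS of the star game has error at least $(n-1)/6$.
If $n\ge5$, then none of them satisfies Quota.
\end{theorem}

In particular, the indivisible Shapley value is not population monotonic.
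The linear order of the bound is tight for positive integer games in which only singletons and pairs have non-zero dividends.
There, we can split the dividend of each pair as evenly as possible, once and for all, and the error is at most $(n-1)/2$.
General convex games do not decompose in this way.

\section{Population Monotonic Rounding for Convex Integer Games}\label{sec:convex}

We first show how to take a thin layer of value out of a convex integer game and divide it monotonically.
Then we describe the game that remains after many layers have been taken, and we combine the two parts.
All proofs are in the appendix.

\subsection{Truncated Games and Layers}

For a game $v$ and an integer $k\ge0$, the \emph{$k$-truncated game} is
\begin{equation}\label{eq:trunc}
v^{(k)}(S)=\max_{P}\ \sum_{A\in P}\bigl(v(A)-k(|A|-1)\bigr),
\end{equation}
where $P$ ranges over the partitions of $S$ into non-empty blocks.
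The empty set has only the empty partition.
In words, a group that works together pays a fee of $k$ for each member but one, and $S$ splits into groups in the most profitable way.
Up to the additive term $k|S|$, this is the Dilworth truncation of the function $v+k$.

\begin{lemma}\label{lem:trunc}
Let $v$ be a convex integer game.
Then $v^{(0)}=v$, every $v^{(k)}$ is a convex integer game, and $v^{(k+1)}=(v^{(k)})^{(1)}$.
\end{lemma}

Fix a convex integer game $u$.
We call the game $u-u^{(1)}$ its \emph{layer}.
A layer need not be convex, so marginal contributions need not divide it monotonically.
Instead, for $R\subseteq S\subseteq N$, we define
\begin{equation}\label{eq:G}
G_u(S,R)=\max\Bigl\{u(B)+\sum_{A\in P}\bigl(u(A)+1\bigr)\ :\ R\subseteq B\subseteq S,\ P\text{ is a partition of }S\setminus B\Bigr\}.
\end{equation}
Here each block of $P$ earns a bonus of one for breaking away, but the players in $R$ must stay in the main group $B$, which may be empty if $R$ is.
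We now require the players to stay, one by one, in an order $\sigma$.
Each of them receives one unit minus the loss caused by this requirement:
\begin{equation}\label{eq:q}
q_i^{u,\sigma}(S)=1-\bigl(G_u(S,S_i^\sigma)-G_u(S,S_i^\sigma+i)\bigr).
\end{equation}

\begin{example}\label{ex:graph}
Let $u(S)$ be the number of edges that $S$ induces in a graph.
Then $u(S)-u^{(1)}(S)$ is the number of edges in a maximal forest of the induced subgraph.
The scheme $q^{u,\sigma}$ gives nothing to the first player of each connected component and one unit to everybody else.
Suppose that $\sigma$ begins with $j$ and then $i$.
Player $i$ gets nothing while $j$ is absent, and gains a unit when $j$ joins its component, even if the two are not adjacent.
\hfill$\lrcorner$
\end{example}

The same behavior occurs in every convex integer game.

\begin{lemma}\label{lem:layer}
For every convex integer game $u$ and order $\sigma$, the scheme $q^{u,\sigma}$ is a PMAS of $u-u^{(1)}$ with payoffs in $\{0,1\}$.
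Moreover, for every non-empty $S\subseteq N$:
\begin{enumerate}[label=(\alph*)]
\item the first member of $S$ in $\sigma$ receives $0$;
\item if the first two members of $S$ in $\sigma$ share a block of a partition that attains the maximum defining $u^{(1)}(S)$, then the second one receives $1$.
\end{enumerate}
\end{lemma}

\subsection{Components}

Let $w$ be a convex game.
A set $A\subseteq S$ is a \emph{separator} of $S$ in $w$ if $w(S)=w(A)+w(S\setminus A)$.
The inclusion-minimal non-empty separators of $S$ are its \emph{components}.
The following lemma collects standard facts about them.

\begin{lemma}\label{lem:comp}
Let $w$ be a convex game and let $S\subseteq N$ be non-empty.
\begin{enumerate}[label=(\alph*)]
\item The components partition $S$, every separator is a union of components, and $w(S)$ is the sum of the values of the components.
\item If $C$ is a component of $S$ and $j\in S\setminus C$, then $C$ is a component of $S-j$.
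\item If $C$ is a component of $S$ and $y$ is a PMAS of $w$, then $y_i(S)=y_i(C)$ for all $i\in C$.
\end{enumerate}
\end{lemma}

Truncation can only break components apart.
Hence, two players who are still together at the end were together in every layer.

\begin{lemma}\label{lem:together}
Let $v$ be a convex integer game, let $0\le k<K$, and let $u=v^{(k)}$.
If $i$ and $j$ lie in the same component of $S$ in $v^{(K)}$, then they share a block of every partition that attains the maximum defining $u^{(1)}(S)$.
\end{lemma}

\subsection{The Scheme}

We take $K=n(n-1)$ layers, one for each ordered pair of distinct players.
The layer of the pair $(j,i)$ is divided using an order that begins with $j$ and then $i$.
It pays $i$ one additional object whenever $j$ joins and lands in the component of $i$.
The remaining game $v^{(K)}$ is divided by rounding its random-order value in each component.

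Algorithm~\ref{alg:main} gives the details.
Rounding by \emph{largest remainders} means rounding all payoffs down and then handing the missing units to the players with the largest fractional parts, with ties broken by index.
The choices in lines 1--3 do not depend on $S$.

\begin{algorithm}[t]
\caption{Population Monotonic Rounding}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE A convex integer game $(N,v)$, a distribution $\mu$ over orders, and a non-empty $S\subseteq N$
\ENSURE A payoff vector $x(S)\in\mathbb{Z}^S$
\STATE $K\leftarrow n(n-1)$ and $w\leftarrow v^{(K)}$
\STATE list the ordered pairs of distinct players lexicographically as $(j_k,i_k)$, $k=0,\dots,K-1$
\STATE $\sigma_k\leftarrow$ the order that starts with $j_k,i_k$ and lists the other players by index, for each $k$
\STATE $Q_i(S)\leftarrow\sum_{k=0}^{K-1}q_i^{v^{(k)},\sigma_k}(S)$ for every $i\in S$
\FOR{every component $C$ of $S$ in $w$}
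\STATE $z(C)\leftarrow RV^\mu(C,w)$ rounded by largest remainders
\STATE $x_i(S)\leftarrow Q_i(S)+z_i(C)$ for every $i\in C$
\ENDFOR
\STATE \textbf{return} $x(S)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every convex integer game $(N,v)$ and every distribution $\mu$ over orders, Algorithm~\ref{alg:main} defines an integer PMAS $x$ of $v$ such that, for all $i\in S\subseteq N$,
\[ -n(n-1)^2-1\ <\ x_i(S)-RV^\mu_i(S,v)\ <\ n(n-1)+1. \]
In particular, every convex integer game has an integer PMAS with error less than $n^3$.
\end{theorem}

\section{Large Games}\label{sec:large}

Although a scheme consists of exponentially many vectors, Algorithm~\ref{alg:main} computes each of them on its own.
Truncations, layers and components can all be found by supermodular maximization.
The only expensive step is the evaluation of $RV^\mu$.
As is usual for the Shapley value of convex games~\cite{LSWW}, we replace the uniform distribution by a sample of orders.
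We draw the sample once and use it for every coalition.
Since Theorem~\ref{thm:main} holds for every $\mu$, an unlucky sample can affect only the error.

Let $V=v(N)-\sum_{i\in N}v(\{i\})$ be the total gain from cooperation.
In a non-negative game, $V$ is at most the number of objects.

\begin{theorem}\label{thm:large}
Let $(N,v)$ be a convex integer game given by a value oracle, and let $\mu$ be the uniform distribution on a list of $M\ge1$ orders.
\begin{enumerate}[label=(\alph*)]
\item For any given $S$, the vector $x(S)$ of the integer PMAS from Algorithm~\ref{alg:main} can be computed deterministically in time polynomial in $n$, $M$ and the bit length of the values of $v$.
\item Let $0<\delta<1$ and $M\ge\frac12V^2\ln(n2^n/\delta)$.
If the orders are drawn independently and uniformly, then with probability at least $1-\delta$ this scheme has error less than $n^3$.
\end{enumerate}
\end{theorem}

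\section{Distinguishable Objects}\label{sec:positive}

We now turn to the model of jointly owned objects from~\cite{CKSS}.
There is a finite set of objects $O$, and each $o\in O$ has a non-empty set of owners $S_o\subseteq N$.
An object is available when all its owners participate, and it must then go to one of them.
Thus,
\[ v(S)=|\{o\in O:S_o\subseteq S\}|\qquad\text{and}\qquad SV_i(S,v)=\sum_{o\,:\,i\in S_o\subseteq S}\frac1{|S_o|}. \]
The games of this form are exactly the positive integer games.

The simplest integer PMAS gives each object to the same owner whenever it is available.
This is the only option if players must keep the very objects that they held before a newcomer arrived.
It can be very unfair, for the same reason that subcubes have exponential discrepancy~\cite{CL}.

\begin{proposition}\label{prop:fixed}
For every $n\ge2$ there is a positive integer game in which every scheme that gives each object to a fixed owner has error at least $n^{-3/2}\sqrt{(5/4)^{n-1}-1}$.
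\end{proposition}

We therefore let objects change hands, and we require only that the \emph{number} of objects of a player never decreases.
Our method has two steps.

\paragraph{Step 1}
Each object $o$ is handed to a \emph{keeper} $t_o$, drawn uniformly from $S_o$ and independently of the other objects.
To reach the Shapley value in a coalition $S$, player $t$ would have to pass to player $i\ne t$ the amount
\begin{equation}\label{eq:debt}
g_{ti}(S)=\sum_{o\,:\,t_o=t,\ i\in S_o\subseteq S}\frac1{|S_o|}.
\end{equation}
We call it the \emph{debt} of $t$ to $i$.
As a function of $S$, it is a positive game.

\paragraph{Step 2}
We replace the debts by integer transfers.
Rounding them down does not work.
A single new object could push many debts of its keeper past an integer, and the keeper would lose more than it gained.
The following rounding never grows faster than the debt itself.

\begin{lemma}\label{lem:transfer}
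Let $g$ be a nondecreasing convex game with real values.
Put $\hat g(S)=\max_{C\subseteq S}(g(C)-|C|)$ and $f(S)=\lfloor\hat g(S)\rfloor$.
Then, for all $S\subseteq N$ and $j\in N\setminus S$:
\begin{enumerate}[label=(\alph*)]
\item $0\le f(S+j)-f(S)\le g(S+j)-g(S)$;
\item $0\le f(S)\le g(S)<f(S)+|S|+1$, and this also holds for $S=N$.
\end{enumerate}
\end{lemma}

\begin{algorithm}[t]
\caption{Population Monotonic Lottery for Positive Games}\label{alg:lottery}
\begin{algorithmic}[1]
\REQUIRE Players $N$, objects $O$, and owners $(S_o)_{o\in O}$
\ENSURE An integer scheme $x$, evaluated on request
\STATE draw $t_o\in S_o$ uniformly and independently for every $o\in O$
\FOR{every requested coalition $S$}
\STATE $m_i(S)\leftarrow|\{o\in O:t_o=i,\ S_o\subseteq S\}|$ for every $i\in S$
\STATE $f_{ti}(S)\leftarrow\lfloor\max_{C\subseteq S}(g_{ti}(C)-|C|)\rfloor$ for all distinct $t,i\in S$
\STATE $x_i(S)\leftarrow m_i(S)+\sum_{t\in S-i}\bigl(f_{ti}(S)-f_{it}(S)\bigr)$ for every $i\in S$
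\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:lottery} combines the two steps.
Keepers underpay their debts.
However, the debt of $t$ to $i$ has the same distribution as the debt of $i$ to $t$, so the underpayments cancel in expectation.

\begin{theorem}\label{thm:lottery}
For every positive integer game, the random scheme $x$ from Algorithm~\ref{alg:lottery}:
\begin{enumerate}[label=(\alph*)]
\item is always an integer PMAS, and for every $S$ the available objects can be allocated to their owners so that each $i\in S$ gets exactly $x_i(S)$ of them;
\item satisfies $\E[x_i(S)]=SV_i(S,v)$ for all $i\in S\subseteq N$;
\item always has error less than $n^2$; and
\item has error at most $7n^{3/2}$ with probability at least $1-2^{-n}$.
\end{enumerate}
Each vector $x(S)$ and a corresponding allocation can be computed in time polynomial in $n$ and $|O|$.
\end{theorem}

By (d), every positive integer game has an integer PMAS with error at most $7n^{3/2}$.

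\section{Cost Sharing with Integer Prices}\label{sec:cost}

Suppose that serving a set $S$ of users costs $c(S)$ cents, where $c$ is nondecreasing and submodular and $c(\emptyset)=0$.
Cost shares $\xi_i(S)\ge0$ are \emph{budget balanced} if they sum to $c(S)$, and \emph{cross-monotonic} if no share increases when $S$ grows.
Such shares define a group strategyproof mechanism, which repeatedly removes the users who bid less than their current share~\cite{Moulin,MS}.
Among these mechanisms, the one based on the Shapley value has the smallest worst-case loss of welfare~\cite{MS}, but its prices are not whole cents.
Applying Theorem~\ref{thm:main} to the convex game $-c$ gives the following.

\begin{corollary}\label{cor:cost}
Every integer-valued nondecreasing submodular cost function $c$ with $c(\emptyset)=0$ has budget balanced, cross-monotonic, non-negative integer cost shares such that $|\xi_i(S)-SV_i(S,c)|<n^3$ for all $i\in S\subseteq N$.
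\end{corollary}

Hence, prices can be whole cents while budget balance and group strategyproofness hold exactly, and the bound on the change in prices does not depend on the size of the costs.

\section{Conclusions}

We showed that population monotonicity survives indivisibility in all convex integer games, at a distance from the Shapley value that is polynomial in the number of players.
In positive integer games it can also be combined with exact fairness in expectation.

Two questions remain open.
The first is the optimal error in the worst case, which lies between $(n-1)/6$ and $n^3$ for convex integer games, and between $(n-1)/6$ and $7n^{3/2}$ for positive ones.
The second is whether every convex integer game has a lottery over integer population monotonic schemes with polynomial error whose expectation is the Shapley value in all subgames.
Such a lottery cannot raise the payoff of a player whose Shapley value is unaffected by the newcomer.
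Our layers do raise such payoffs, so a different idea seems to be needed.

\clearpage
\appendix
\section*{Appendix}

\section{Supplementary Materials for Section~\ref{sec:model}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $x$ be an integer PMAS of the star game, and let $D$ be its error.
All payoffs are non-negative, because $x_i(S)\ge x_i(\{i\})=0$.
Let $L$ be the set of players $i\ne1$ with $x_i(N)=0$.
Each of the other $n-1-|L|$ partners gets at least one object, so $x_1(N)\le|L|$.
Hence,
\[ D\ge\frac{n-1}2-|L|. \]
For every $T\subseteq L$, Population Monotonicity implies that the members of $T$ get nothing in $T+1$.
Thus $x_1(T+1)=|T|$, while $SV_1(T+1,v)=|T|/2$.
Taking $T=L$ gives $2D\ge|L|$.
Adding the two inequalities, we get $3D\ge(n-1)/2$.

If $n\ge5$ and $x$ satisfies Quota, then $|L|\ge x_1(N)\ge\lfloor(n-1)/2\rfloor\ge2$.
For a two-element set $T\subseteq L$ we have $x_1(T+1)=2$ and $SV_1(T+1,v)=1$, which contradicts Quota.
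\end{proof}

\section{Supplementary Materials for Section~\ref{sec:convex}}

We begin with an inequality that gives both the convexity of truncated games and the monotonicity of layers.
Its proof is the usual uncrossing argument for Dilworth truncations, with additional care for the main group.

\begin{lemma}\label{lem:uncross}
Let $u$ be a convex game.
For all $R\subseteq S\subseteq N$ and $R'\subseteq S'\subseteq N$,
\[ G_u(S,R)+G_u(S',R')\le G_u(S\cup S',R\cup R')+G_u(S\cap S',R\cap R'). \]
\end{lemma}

\begin{proof}
Add a new element $0$ and put $b(X)=u(X-0)+1$ for $X\subseteq N+0$.
This function is supermodular.
Identify the main group $B$ in~\eqref{eq:G} with the block $B+0$.
Then $G_u(S,R)+1$ is the maximum of $\sum_{X\in P}b(X)$ over the partitions $P$ of $S+0$ in which the block of $0$ contains $R$.

Take optimal partitions for $(S,R)$ and $(S',R')$, and let $\mathcal F$ be the multiset of all their blocks.
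It covers each element of $(S\cap S')+0$ twice and each other element of $S\cup S'$ once.
To \emph{uncross} two intersecting members $X,Y$ of $\mathcal F$ is to replace them by $X\cup Y$ and $X\cap Y$.
This keeps all members non-empty, preserves how often each element is covered, and does not decrease $\sum_{X\in\mathcal F}b(X)$.

First, uncross the two members that contain $0$.
Afterwards the following holds:
\begin{quote}
($*$) both members that contain $0$ contain $R\cap R'$, and at least one of them contains $R\cup R'$.
\end{quote}
Every further uncrossing preserves ($*$).
Indeed, if exactly one of $X,Y$ contains $0$, then that member is replaced by the superset $X\cup Y$, and $X\cap Y$ does not contain $0$.
If both contain $0$, then $X\cap Y\supseteq R\cap R'$ and $X\cup Y\supseteq R\cup R'$.

Now keep uncrossing as long as there are two intersecting members neither of which contains the other.
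Each step strictly increases the bounded integer $\sum_{X\in\mathcal F}|X|^2$, so the process stops.
At the end, any two members are disjoint or nested.

Take one copy of each inclusion-maximal member.
These sets partition $(S\cup S')+0$.
The remaining members cover each element of $(S\cap S')+0$ once and cover nothing else, so they partition this set.
By ($*$), the block of $0$ contains $R\cup R'$ in the first partition and $R\cap R'$ in the second.
Hence the final value of $\sum_{X\in\mathcal F}b(X)$ is at most $G_u(S\cup S',R\cup R')+G_u(S\cap S',R\cap R')+2$.
Its initial value was $G_u(S,R)+G_u(S',R')+2$.
\end{proof}

We will use three special values of $G_u$:
\begin{equation}\label{eq:special}
G_u(S,\emptyset)=u^{(1)}(S)+|S|,\qquad G_u(S,\{i\})=u^{(1)}(S)+|S|-1,\qquad G_u(S,S)=u(S),
\end{equation}
where $i\in S$.
To verify them, note that by~\eqref{eq:trunc} the maximum of $\sum_{A\in P}(u(A)+1)$ over the partitions $P$ of $S$ is $u^{(1)}(S)+|S|$.
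For $R=\emptyset$ it is optimal to take $B=\emptyset$, since a non-empty $B$ can be moved to $P$ and earn the bonus.
For $R=\{i\}$ we range over all partitions of $S$, and only the block of $i$ earns no bonus.
For $R=S$ the only choice is $B=S$.

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
The values of $v^{(k)}$ are integers, $v^{(k)}(\emptyset)=0$, and $v^{(0)}=v$ by superadditivity.
Expanding~\eqref{eq:trunc} twice gives
\[ (v^{(k)})^{(1)}(S)=\max_{P,P'}\Bigl(\sum_{A\in P'}v(A)-k(|S|-|P'|)-(|S|-|P|)\Bigr), \]
where $P$ and $P'$ are partitions of $S$ and $P'$ refines $P$.
For a given $P'$ the best choice is $P=P'$, so the maximum equals $v^{(k+1)}(S)$.

If $u$ is convex, then Lemma~\ref{lem:uncross} with $R=R'=\emptyset$ and~\eqref{eq:special} show that $S\mapsto u^{(1)}(S)+|S|$ is supermodular.
Hence $u^{(1)}$ is convex.
By induction, so is every $v^{(k)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:layer}]
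Write $G=G_u$ and $q=q^{u,\sigma}$.
Let $R\subseteq S$ and $i\in S\setminus R$.
Clearly, $G(S,R+i)\le G(S,R)$.
Conversely, take an optimal pair $(B,P)$ for $G(S,R)$.
If $i\in B$, it is also feasible for $G(S,R+i)$.
Otherwise, merge the block of $i$ into $B$.
By superadditivity, this lowers the objective by at most one.
Thus $G(S,R)-G(S,R+i)$ is an integer between $0$ and $1$, and so $q_i(S)\in\{0,1\}$.

The sum of~\eqref{eq:q} over $i\in S$ telescopes.
By~\eqref{eq:special},
\[ \sum_{i\in S}q_i(S)=|S|-G(S,\emptyset)+G(S,S)=u(S)-u^{(1)}(S). \]
This is Efficiency.

For Population Monotonicity, let $i\in S$ and $j\notin S$.
Put $R=S_i^\sigma$ and $R'=(S+j)_i^\sigma$, so that $R'$ is $R$ or $R+j$.
Lemma~\ref{lem:uncross}, applied to the pairs $(S+j,R')$ and $(S,R+i)$, gives
\[ G(S+j,R')+G(S,R+i)\le G(S+j,R'+i)+G(S,R). \]
This rearranges to $q_i(S)\le q_i(S+j)$.

Part (a) follows from the first two equalities in~\eqref{eq:special}.
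For (b), let $j$ be the first member of $S$ and let $i$ be the second.
Take an optimal partition in which they share a block, and use this block as the main group.
We get $G(S,\{j,i\})\ge u^{(1)}(S)+|S|-1=G(S,\{j\})$.
Hence $q_i(S)=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
We first show that every separator $A$ of $S$ splits all subsets of $S$:
\begin{equation}\label{eq:split}
w(T)=w(T\cap A)+w(T\setminus A)\quad\text{for every }T\subseteq S.
\end{equation}
By convexity,
\[ w(T)+w(A)\le w(T\cup A)+w(T\cap A),\qquad w(T\cup A)+w(S\setminus A)\le w(S)+w(T\setminus A). \]
Adding these and cancelling $w(A)+w(S\setminus A)=w(S)$, we get $w(T)\le w(T\cap A)+w(T\setminus A)$.
Superadditivity gives the reverse inequality.

Next, suppose that $A$ is a separator of $S$ and that $B\subseteq A$ satisfies $w(A)=w(B)+w(A\setminus B)$.
Then $B$ is a separator of $S$, because
\begin{equation}\label{eq:nested}
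w(S)=w(B)+w(A\setminus B)+w(S\setminus A)\le w(B)+w(S\setminus B)\le w(S).
\end{equation}

(a) Let $A$ and $A'$ be separators of $S$.
By~\eqref{eq:split} we have $w(A)=w(A\cap A')+w(A\setminus A')$, so $A\cap A'$ is a separator by~\eqref{eq:nested}.
The complement in $S$ of a separator is a separator, and so is $S$ itself.
Thus, the separators form a Boolean algebra of subsets of $S$, and the components are its atoms.
Repeated use of~\eqref{eq:split} shows that their values sum to $w(S)$.

(b) By~\eqref{eq:split} with $T=S-j$, the set $C$ is a separator of $S-j$.
Let $B\subseteq C$ be a non-empty separator of $S-j$.
Applying~\eqref{eq:split} within $S-j$, we get $w(C)=w(B)+w(C\setminus B)$.
By~\eqref{eq:nested}, $B$ is a separator of $S$.
Hence $B=C$.

(c) The vector $y(S)$ lies in the core of $(S,w)$, so
\[ \sum_{i\in C}y_i(S)\le w(S)-w(S\setminus C)=w(C)=\sum_{i\in C}y_i(C). \]
Since $y_i(S)\ge y_i(C)$ for every $i\in C$, equality holds for each of these players.
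\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:together}]
First, we show that a separator $A$ of $S$ in a convex integer game $w$ remains a separator in $w^{(1)}$.
Take an optimal partition for $w^{(1)}(S)$, and cut each block into its parts inside and outside $A$, discarding empty parts.
By~\eqref{eq:split}, the sum of the values of the blocks does not change, and the fees do not increase.
Hence $w^{(1)}(S)\le w^{(1)}(A)+w^{(1)}(S\setminus A)$.
Equality follows from the superadditivity of $w^{(1)}$.

Now take an optimal partition for $u^{(1)}(S)$, and let $A$ be the block of $i$.
This block contributes at most $u^{(1)}(A)$ to the objective, and the others contribute at most $u^{(1)}(S\setminus A)$.
Again by superadditivity, $A$ is a separator of $S$ in $u^{(1)}=v^{(k+1)}$.
By the first paragraph and Lemma~\ref{lem:trunc}, it is a separator of $S$ in $v^{(K)}$.
By Lemma~\ref{lem:comp}(a), it contains the whole component of $i$, and so it contains $j$.
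\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the notation of Algorithm~\ref{alg:main}.
Put $q^k=q^{v^{(k)},\sigma_k}$, $r=v-w$ and $y(S)=RV^\mu(S,w)$.
By Lemma~\ref{lem:trunc}, $w$ is a convex integer game, so $y$ is a PMAS of $w$.
Since $w(C)$ is an integer, the rounding $z(C)$ is well defined.
Its entries sum to $w(C)$, and each $z_i(C)$ is the floor or the ceiling of $y_i(C)$.
It depends only on $C$, and not on the coalition of which $C$ is a component.

By Lemmas~\ref{lem:trunc} and~\ref{lem:layer}, $q^k$ is a PMAS of $v^{(k)}-v^{(k+1)}$ with payoffs in $\{0,1\}$.
Hence $Q=\sum_kq^k$ is an integer PMAS of $r$, and $0\le Q_i(S)\le K$.
In particular, $x$ is an integer scheme.

\emph{Efficiency.}
By Lemma~\ref{lem:comp}(a),
\[ \sum_{i\in S}x_i(S)=r(S)+\sum_Cw(C)=r(S)+w(S)=v(S), \]
where $C$ ranges over the components of $S$ in $w$.

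\emph{Population Monotonicity.}
Let $i\in S$ and $j\notin S$.
Let $C$ and $C'$ be the components that contain $i$ in $S$ and in $S+j$, respectively, both in the game $w$.
\begin{itemize}
\item \emph{Case 1: $j\notin C'$.}
By Lemma~\ref{lem:comp}(b), $C=C'$.
Thus $x_i(S+j)-x_i(S)=Q_i(S+j)-Q_i(S)\ge0$.

\item \emph{Case 2: $j\in C'$.}
By Lemma~\ref{lem:comp}(c), $y_i(C')=y_i(S+j)\ge y_i(S)=y_i(C)$.
Therefore,
\[ z_i(C')\ge\lfloor y_i(C')\rfloor\ge\lfloor y_i(C)\rfloor\ge z_i(C)-1. \]
Let $k$ be the index with $(j_k,i_k)=(j,i)$.
In the order $\sigma_k$, player $i$ is the first member of $S$, so $q^k_i(S)=0$ by Lemma~\ref{lem:layer}(a).
The first two members of $S+j$ are $j$ and $i$, and they lie in the same component of $S+j$ in $v^{(K)}$.
By Lemmas~\ref{lem:together} and~\ref{lem:layer}(b), $q^k_i(S+j)=1$.
Player $i$ loses nothing in the other layers, so $Q_i(S+j)\ge Q_i(S)+1$.
Adding the two inequalities gives $x_i(S+j)\ge x_i(S)$.
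\end{itemize}

\emph{The error.}
The game $r$ has a non-negative PMAS, so it is non-negative and nondecreasing.
Each layer gives $0$ to one member of $N$ and at most $1$ to the others, so $r(N)\le K(n-1)$.
Hence every marginal contribution in $r$ lies in $[0,K(n-1)]$, and so does $RV_i^\mu(S,r)$.
Let $C$ be the component of $i$ in $S$.
By linearity and Lemma~\ref{lem:comp}(c),
\[ x_i(S)-RV^\mu_i(S,v)=\bigl(z_i(C)-y_i(C)\bigr)+Q_i(S)-RV^\mu_i(S,r). \]
The first term lies in $(-1,1)$ and the second in $[0,K]$.
Thus, the whole expression lies strictly between $-K(n-1)-1$ and $K+1$, as claimed.
For the last statement, take $\mu$ uniform and note that $K+1\le n(n-1)^2+1<n^3$.
\end{proof}

\section{Supplementary Materials for Section~\ref{sec:large}}

We use two classical algorithmic results.
Let $b$ be an integer-valued supermodular function on the subsets of a finite set $E$, given by a value oracle, where $b(\emptyset)$ need not be zero.
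Then each of the following can be computed in time polynomial in $|E|$ and the bit length of the values:
\begin{enumerate}[label=(\roman*)]
\item the maximum of $b$~\cite[Chapter~45]{Schrijver};
\item the maximum of $\sum_{X\in P}b(X)$ over the partitions $P$ of $E$ into non-empty blocks; see~\cite{FT} and~\cite[Chapter~48]{Schrijver}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
(a) Applying (ii) to $E=T$ and $b=v+k$ gives $v^{(k)}(T)+k|T|$.
So, for every $k\le K$, we can evaluate $v^{(k)}$ in polynomial time directly from $v$, with no recursion over $k$.

Let $u=v^{(k)}$.
To compute $G_u(S,R)$, take $E=(S\setminus R)+0$.
Put $b(X)=u(X)+1$ if $0\notin X$, and $b(X)=u((X-0)\cup R)+1$ if $0\in X$.
This function is supermodular, and the maximum in (ii) equals $G_u(S,R)+1$.
Hence, line 4 takes polynomial time.

By Lemma~\ref{lem:comp}(a) and superadditivity, distinct players $i,j\in S$ lie in different components if and only if the maximum of $w(A)+w(S\setminus A)$ over the sets $A$ with $i\in A\subseteq S-j$ equals $w(S)$.
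This expression is supermodular in $A$, so the components can be found by (i).
Finally, $RV^\mu(C,w)$ is an average of $M$ vectors of marginal contributions, and it takes $O(Mn)$ evaluations of $w$.

(b) If $V=0$, the argument below shows that all marginal contributions of a player are equal, so $RV^\mu=SV$.
In general, every marginal contribution of $i$ lies between $v(\{i\})$ and $v(N)-v(N-i)$.
This interval has length at most $V$, because $v(N-i)\ge\sum_{j\ne i}v(\{j\})$.
For $V>0$ and fixed $i\in S$, Hoeffding's inequality gives
\[ \Pr\bigl[\,|RV^\mu_i(S,v)-SV_i(S,v)|\ge1\,\bigr]\le2\exp(-2M/V^2). \]
There are $n2^{n-1}$ pairs $(i,S)$, so with probability at least $1-\delta$ none of these events occurs.
By Theorem~\ref{thm:main}, the error is then less than $n(n-1)^2+2\le n^3$.
\end{proof}

\section{Supplementary Materials for Section~\ref{sec:positive}}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
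Since $\sum_{k=1}^{n-1}\binom{n-1}k4^{-k}=(5/4)^{n-1}-1$, there is $k\in\{1,\dots,n-1\}$ with
\[ \binom{n-1}k4^{-k}\ge\frac{(5/4)^{n-1}-1}{n}. \]
For every $k$-element set $T\subseteq N-1$, create one object owned by $T+1$.
Fix the recipients of these objects.
Put $a_T=1-\frac1{k+1}$ if the object of $T$ goes to player $1$, and $a_T=-\frac1{k+1}$ otherwise.
In both cases, $|a_T|\ge1/n$.

Let $\varepsilon_2,\dots,\varepsilon_n$ be independent uniform signs, and let $S=\{1\}\cup\{j:\varepsilon_j=1\}$.
Then
\[ x_1(S)-SV_1(S,v)=\sum_Ta_T\prod_{j\in T}\frac{1+\varepsilon_j}2. \]
In this multilinear polynomial, the coefficient of $\prod_{j\in T}\varepsilon_j$ is $2^{-k}a_T$ whenever $|T|=k$.
The monomials are orthonormal, so the expected square of the polynomial is at least $\binom{n-1}k4^{-k}/n^2$.
Some $S$ attains at least this square, which proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
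(a) The function $\hat g$ is nondecreasing, and so is $f$.
Let $C$ attain the maximum defining $\hat g(S+j)$.
If $j\notin C$, then $\hat g(S+j)=\hat g(S)$, and the claim follows because $g$ is nondecreasing.
If $j\in C$, then $C-j\subseteq S$.
Using this set for $\hat g(S)$, and then the convexity of $g$, we get
\[ \hat g(S+j)-\hat g(S)\le g(C)-g(C-j)-1\le g(S+j)-g(S)-1. \]
Taking floors increases the left-hand side by less than one.

(b) The choices $C=\emptyset$ and $C=S$ give $\hat g(S)\ge0$ and $\hat g(S)\ge g(S)-|S|$.
Since $g$ is nondecreasing, $\hat g(S)\le g(S)$.
It remains to take the floor.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lottery}}

We need the concentration inequality for self-bounding functions of \citet{BLM}.
Let $Z\ge0$ be a function of finitely many independent random variables $(t_o)_{o\in O}$.
Suppose that for every $o$ there is a function $Z_o$ of the variables other than $t_o$ such that, for all values of the variables,
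\begin{equation}\label{eq:selfbounding}
0\le Z-Z_o\le1\qquad\text{and}\qquad\sum_{o\in O}(Z-Z_o)\le Z.
\end{equation}
Then, for every $a>0$,
\begin{equation}\label{eq:blm}
\Pr\bigl[\,|Z-\E Z|\ge a\,\bigr]\le2\exp\Bigl(-\frac{a^2}{2\E Z+2a/3}\Bigr).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lottery}]
Each $g_{ti}$ is a positive game, so Lemma~\ref{lem:transfer} applies to it and to $f_{ti}=\lfloor\hat g_{ti}\rfloor$.
Both $g_{ti}(S)$ and $f_{ti}(S)$ vanish unless $t,i\in S$.
Hence the sum in line 5 may be taken over all $t\in N-i$.
Define
\[ h_i(S)=m_i(S)-\sum_{t\ne i}g_{it}(S)=\sum_{o\,:\,t_o=i,\ S_o\subseteq S}\frac1{|S_o|}. \]
This function is nondecreasing in $S$, and $SV_i(S,v)=h_i(S)+\sum_{t\ne i}g_{ti}(S)$.

(a) The payoffs are integers.
The transfers cancel in the sum over $i\in S$, and $\sum_{i\in S}m_i(S)=v(S)$, so Efficiency holds.
Moreover,
\[ x_i(S)=h_i(S)+\sum_{t\ne i}f_{ti}(S)+\sum_{t\ne i}\bigl(g_{it}(S)-f_{it}(S)\bigr). \]
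By Lemma~\ref{lem:transfer}(a), every term is nondecreasing in $S$.
Thus $x$ is a PMAS.

We obtain the allocation from Hall's theorem, as in~\cite{CKSS}.
Make $x_i(S)\ge0$ copies of each $i\in S$, and join each available object to the copies of its owners.
Both sides of this bipartite graph have $v(S)$ nodes.
Take a set $O'$ of available objects, and let $T$ be the set of all their owners.
Then $O'$ has $\sum_{i\in T}x_i(S)\ge v(T)\ge|O'|$ neighbors.
Hence, there is a perfect matching.

(b) Fix distinct players $t$ and $i$, and let $O_{ti}=\{o:t_o=t,\ i\in S_o\}$.
This is a random subset of the objects owned by both $t$ and $i$.
It contains each such object $o$ independently with probability $1/|S_o|$.
The same is true of $O_{it}$.
Furthermore, $g_{ti}$ is obtained from $O_{ti}$ by the same formula as $g_{it}$ is from $O_{it}$.
So the random games $g_{ti}$ and $g_{it}$ have the same distribution, and $\E[f_{ti}(S)]=\E[f_{it}(S)]$.
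It follows that $\E[x_i(S)]=\E[m_i(S)]=SV_i(S,v)$.

(c) We have
\begin{equation}\label{eq:error}
x_i(S)-SV_i(S,v)=\sum_{t\in S-i}\bigl(g_{it}(S)-f_{it}(S)\bigr)-\sum_{t\in S-i}\bigl(g_{ti}(S)-f_{ti}(S)\bigr).
\end{equation}
By Lemma~\ref{lem:transfer}(b), each of the two sums lies between $0$ and $(|S|-1)(|S|+1)<n^2$.

(d) Fix $S$.
For distinct $t,\ell\in S$, put
\[ d_{t\ell}=g_{t\ell}(S)-\hat g_{t\ell}(S)=\min_{C\subseteq S}\bigl(|C|+g_{t\ell}(S)-g_{t\ell}(C)\bigr), \]
so that $0\le d_{t\ell}\le n$.
Consider the following network.
The source has an arc of capacity $1/|S_o|$ to every object $o\in O_{t\ell}$ with $S_o\subseteq S$.
Each such object has arcs of infinite capacity to its owners.
Each player in $S$ has an arc of capacity $1$ to the sink.
If $C$ is the set of players on the source side of a cut, then the smallest possible capacity of the cut is $|C|+g_{t\ell}(S)-g_{t\ell}(C)$.
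Therefore, $d_{t\ell}$ is the value of a maximum flow in this network.

Now fix $i\in S$, and put
\[ Z^+=\sum_{t\in S-i}d_{it},\qquad Z^-=\sum_{t\in S-i}d_{ti}. \]
By the equality of distributions shown in (b), $\E Z^+=\E Z^-\le n^2$.
By~\eqref{eq:error},
\[ |x_i(S)-SV_i(S,v)|\le|Z^+-Z^-|+n. \]

Let $Z$ be either $Z^+$ or $Z^-$.
Let $Z_o$ be the same quantity computed after deleting the object $o$, so that $Z_o$ does not depend on $t_o$.
Fix a maximum flow in each of the networks that contribute to $Z$, and let $\varphi_o$ be the total amount that these flows send through $o$.
Then $\sum_o\varphi_o=Z$.
The object $o$ appears in at most $|S_o|-1$ networks, each time with capacity $1/|S_o|$, so $\varphi_o\le1$.
Deleting $o$ cannot increase a maximum flow, and the part of each flow that avoids $o$ remains feasible.
Hence $0\le Z-Z_o\le\varphi_o$, which proves~\eqref{eq:selfbounding}.

Apply~\eqref{eq:blm} with $a=3n^{3/2}$.
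The denominator is at most $2n^2+2n^{3/2}\le4n^2$, so the probability is at most $2e^{-9n/4}\le2\cdot8^{-n}$.
There are two choices of $Z$ for each of the $n2^{n-1}$ pairs $(i,S)$.
The probability that any of these variables deviates from its mean by $a$ or more is therefore at most $2n\cdot4^{-n}\le2^{-n}$.
If none does, the error is at most $6n^{3/2}+n\le7n^{3/2}$.

Finally, the networks above show that $x(S)$ can be computed with fewer than $n^2$ maximum flow computations.
The allocation takes one bipartite matching computation.
\end{proof}

\section{Supplementary Materials for Section~\ref{sec:cost}}

\begin{proof}[Proof of Corollary~\ref{cor:cost}]
The game $-c$ is a convex integer game.
Let $x$ be its integer PMAS from Theorem~\ref{thm:main} for the uniform distribution, and put $\xi=-x$.
Efficiency and Population Monotonicity of $x$ are budget balance and cross-monotonicity of $\xi$.
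The error bound follows from $SV(S,-c)=-SV(S,c)$.
Lastly, cross-monotonicity gives
\[ \xi_i(S)=c(S)-\sum_{j\in S-i}\xi_j(S)\ge c(S)-c(S-i)\ge0. \qedhere \]
\end{proof}

\end{document}
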